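# A Direct Lyapunov Proof of Practical Stability in Power Grids With Switching Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelgalil, Shenoy, Cavraro, Dall'Anese and Poveda model a transmission grid with switching loads as a hybrid system with finitely many Hurwitz affine modes, each with its own equilibrium. Their main theorem concerns a compact set built from the equilibria and the orbits joining them. It states that this set is semi-globally practically asymptotically stable as the switching rate, the load variation rate and the state mismatch at switches tend to zero. We give a short, self-contained proof based on one explicit Lyapunov function. The function is the distance to the connecting orbits, plus a multiple of the dwell-time timer times the distance to the active equilibrium. The proof uses no reachable sets, $\Omega$-limit sets or robustness theorems for hybrid inclusions. Above an explicit dwell time, it gives a bound that holds for all initial conditions and has explicit constants. The same tools also recover the input-to-state stability theorem of that paper.

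---

When a large load connects to a grid, or a group of inverters trips, both the frequency dynamics and the operating point change. A grid exposed to a sequence of such events is a switched system with no common equilibrium. If the events are rare, the state should travel from near one equilibrium to near the next, following an orbit of the active mode. The natural object for a stability theorem is therefore the union of these orbits.

Several works study this behavior. Alpcan and Başar (2010) and Veer and Poulakakis (2020) show that dwell-time and average dwell-time conditions, respectively, drive the state into a bounded set around the equilibria. Makarenkov and Phung (2017), building on Xu et al. (2016), follow an unperturbed system from one switch to the next and confine its state to tubes around the connecting orbits. Baradaran and Teel (2020) include the mode and a timer in the state, and prove robust stability of the $\Omega$-limit set of an idealized hybrid system. Abdelgalil et al. (2025) compute this set, denoted $\mathcal A$, for affine modes under a dwell-time constraint. Their Theorem 1 states that $\mathcal A$ is semi-globally practically asymptotically stable (SGPAS). For switched differential-algebraic equations, Shenoy et al. (2026) give a Lyapunov-based practical stability bound and, as a separate and finer statement, SGPAS of the analogous limit set.

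The proof in Abdelgalil et al. (2025) has four stages. Their Proposition 1 expresses $\mathcal A$ through intersections of closures of reachable sets. An adaptation of Baradaran and Teel (2020, Prop. 4) identifies that expression as an $\Omega$-limit set. Asymptotic stability of the unperturbed system then comes from Goebel et al. (2012, Cor. 7.7), and the perturbed system is handled by Goebel et al. (2012, Thm. 7.21). The last two results rest on compactness properties of sets of hybrid solutions, and they provide no constants.

This paper makes three contributions. *(i)* We replace all four stages by elementary inequalities for the function
$$V=\operatorname{dist}(y,\text{connecting orbits of the active mode})+2M\tau\,\operatorname{dist}(y,\text{active equilibrium}).$$
Here $y$ is the continuous state, $\tau$ is the timer, $M$ is a constant, and distances are taken in a norm that the active mode contracts. The only stability fact we import is the exponential decay of $\mathrm e^{At}$ for a Hurwitz matrix $A$. *(ii)* Above an explicit dwell time, we obtain a global bound with explicit constants. The description of $\mathcal A$ as an $\Omega$-limit set becomes a corollary. *(iii)* For completeness, we derive the input-to-state stability result of Abdelgalil et al. (2025, Thm. 2) from the same two lemmas.

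Two ingredients of $V$ are known. Della Rossa et al. (2022, Prop. 2) use the distance to an invariant set, in a contracting norm, as a Lyapunov function for affine systems under arbitrary switching. There the set and the norm are common to all modes, whereas here both depend on the mode. Weighting a Lyapunov function by a timer is standard for hybrid systems (Goebel et al., 2012). The step we add is to combine two different distances with a weight that vanishes at $\tau=0$, so that the zero set of $V$ is exactly $\mathcal A$. We are not aware of an earlier use of this function.

Section 1 fixes the notation, Section 2 recalls the model, Section 3 contains the theorems and their proofs, and Section 4 concludes.

## 1. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\mathbb B$ for the closed unit ball, and $|\xi|_{\mathcal A}$ for the Euclidean distance from $\xi$ to a set $\mathcal A$. A function $\beta(r,s)$ is of class $\mathcal{KL}$ if it is continuous and strictly increasing in $r$, vanishes at $r=0$, and decreases to zero as $s\to\infty$.

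A hybrid system $(C,F,D,G)$ flows by $\dot\xi\in F(\xi)$ on $C$ and jumps by $\xi^+\in G(\xi)$ on $D$. Its solutions are hybrid arcs $\xi(t,j)$, where $t$ is the elapsed time and $j$ counts jumps; see the Appendix. The $\Omega$-limit set $\Omega(K)$ consists of all limits of sequences $\xi_i(t_i,j_i)$, where the $\xi_i$ are solutions starting in $K$ and $t_i+j_i\to\infty$.

**Definition 1.** A set $\mathcal A$ is *SGPAS as $\delta\to0^+$* for a family of hybrid systems $\mathcal H_\delta$ if some $\beta\in\mathcal{KL}$ has the following property. Given $\mu,\nu>0$, there is $\delta^*>0$ such that, for $\delta\in(0,\delta^*)$, all solutions of $\mathcal H_\delta$ with $|\xi(0,0)|_{\mathcal A}\le\mu$ obey
$$|\xi(t,j)|_{\mathcal A}\le\beta(|\xi(0,0)|_{\mathcal A},t+j)+\nu\qquad\text{on }\operatorname{dom}\xi .$$

We will use a standard comparison argument.

**Lemma 1.** *Let $\lambda>0$ and $\rho\ge0$. Suppose that a real-valued hybrid arc $v$ satisfies $\dot v\le-\lambda(v-\rho)$ almost everywhere during flows, and $v^+\le\frac12(v+\rho)$ at jumps. Then*
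$$v(t,j)\le 2^{-j}\mathrm e^{-\lambda t}\,v(0,0)+\rho .$$

**Proof:** The quantity $2^j\mathrm e^{\lambda t}(v(t,j)-\rho)$ increases neither during flows nor at jumps, and its initial value is at most $v(0,0)$. ∎

## 2. Problem Formulation

The transmission system of Abdelgalil et al. (2025) has the form
$$\dot x=A_qx+b_q+B_q\tilde u,\qquad q\in\mathcal Q:=\{1,\dots,l\}. \tag{1}$$
The state $x\in\mathbb R^n$ collects the frequency deviation, the mechanical powers of the generators and the state of the secondary controller. The mode $q$ determines the switching part of the load, together with the aggregate inertia and damping. The input $\tilde u\in\mathbb R^m$ contains the continuously varying load and the generator setpoints. The physical structure of the matrices plays no role below, so we allow arbitrary dimensions and entries.

## 3. Main Results

**Assumption 1.** Each of the matrices $A_1,\dots,A_l$ is Hurwitz.

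For $\tilde u=0$, the equilibrium and the flow of mode $q$ are
$$y_q^*:=-A_q^{-1}b_q,\qquad \Theta^q_t(y):=y_q^*+\mathrm e^{A_qt}(y-y_q^*).$$
Let $c:=\max_{p,q\in\mathcal Q}|y_p^*-y_q^*|$. By Assumption 1, we can fix $M\ge1$ and $\lambda>0$ such that $|\mathrm e^{A_qt}|\le M\mathrm e^{-2\lambda t}$ for all $q\in\mathcal Q$ and $t\ge0$. Following a classical renorming from semigroup theory (see Pazy, 1983, Ch. 1), define the norms
$$|x|_q:=\sup_{s\ge0}\ \mathrm e^{2\lambda s}|\mathrm e^{A_qs}x| .$$
Directly from this definition,
$$|x|\le|x|_q\le M|x|,\qquad |\mathrm e^{A_qt}x|_q\le\mathrm e^{-2\lambda t}|x|_q\quad(t\ge0). \tag{2}$$
Thus $\Theta^q_t$ contracts the norm $|\cdot|_q$. It therefore also contracts the distance to any forward invariant set, as in Della Rossa et al. (2022, Prop. 2). We need this fact with a disturbance.

**Lemma 2.** *Let Assumption 1 hold and fix $q\in\mathcal Q$. Let $S\subset\mathbb R^n$ be nonempty and compact, with $\Theta^q_t(S)\subset S$ for all $t\ge0$. Let $y$ be locally absolutely continuous, and write $\dot y=A_qy+b_q+w$. Then $\phi(t):=\min_{z\in S}|y(t)-z|_q$ is locally absolutely continuous, and almost everywhere*
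$$\dot\phi\le-2\lambda\phi+M|w| .$$

**Proof:** The first claim holds because a distance function is Lipschitz. Take a time $t$ at which $y$ and $\phi$ are both differentiable, and let $z\in S$ attain the minimum at that time. As $s\to0^+$, we have $y(t+s)=\Theta^q_s(y(t))+sw(t)+o(s)$. Since $\Theta_s^q(z)\in S$, (2) gives
$$\phi(t+s)\le|y(t+s)-\Theta^q_s(z)|_q\le\mathrm e^{-2\lambda s}\phi(t)+sM|w(t)|+o(s).$$
Subtract $\phi(t)$, divide by $s$, and let $s\to0^+$. ∎

### 3.1. Slowly Varying Loads

In this subsection, a timer $\tau\in[0,1]$ grows at rate at most $\delta_1$. A switch requires $\tau=1$ and resets $\tau$ to zero. The load evolves in a set $\mathcal U$ according to $\dot{\tilde u}\in\delta_2\Pi(\tilde u)$.

**Assumption 2.** The set $\mathcal U\subset\mathbb R^m$ is nonempty and compact, and $\Pi:\mathcal U\rightrightarrows\mathbb R^m$ is locally bounded.

Abdelgalil et al. (2025) also assume that $\Pi$ is outer semicontinuous with convex values and that $\mathcal U$ is forward invariant. We will not need these conditions. By Assumption 2, there is $L\ge0$ such that $|A_q^{-1}B_qv|\le L$ for all $q\in\mathcal Q$ and $v\in\Pi(\mathcal U)$.

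In the coordinate $y=x+A_q^{-1}B_q\tilde u$, their hybrid system $\mathcal H_\delta$ has state $\xi=(y,q,\tilde u,\tau)$ and data
$$
\begin{aligned}
C&=\mathbb R^n\times\mathcal Q\times\mathcal U\times[0,1],\qquad D=\mathbb R^n\times\mathcal Q\times\mathcal U\times\{1\},\\
F_\delta(\xi)&=\big(A_qy+b_q+\delta_2A_q^{-1}B_q\Pi(\tilde u)\big)\times\{0\}\times\delta_2\Pi(\tilde u)\times[0,\delta_1],\\
G_\delta(\xi)&=(y+\delta_3\mathbb B)\times(\mathcal Q\setminus\{q\})\times\{\tilde u\}\times\{\tau-1\},
\end{aligned}\tag{3}
$$
where $\delta:=\max\{\delta_1,\delta_2,\delta_3\}$. In the grid model, $\delta_3$ bounds the jump $(A_{q^+}^{-1}B_{q^+}-A_q^{-1}B_q)\tilde u$ caused by the change of coordinates. We treat $\delta_1,\delta_2,\delta_3\ge0$ as free parameters. Every solution stays in $C$, because $C$ is closed and contains $D\cup G_\delta(D)$.

The first assertion below is Theorem 1 of Abdelgalil et al. (2025). The second is a global and quantitative form of it.

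**Theorem 1.** *Under Assumptions 1 and 2, the set*
$$
\mathcal A:=\bigcup_{p\in\mathcal Q}\Big[\{y_p^*\}\times\{p\}\times\mathcal U\times[0,1]\ \cup\bigcup_{q\in\mathcal Q\setminus\{p\}}\overline{\{\Theta^q_t(y_p^*):t\ge0\}}\times\{q\}\times\mathcal U\times\{0\}\Big] \tag{4}
$$
*is compact, and it is SGPAS as $\delta\to0^+$ for $\mathcal H_\delta$.*

*Moreover, if $\delta_1\le\lambda/(2M)$, then for any $\delta_2,\delta_3\ge0$, every solution of $\mathcal H_\delta$ satisfies*
$$|\xi(t,j)|_{\mathcal A}\le\alpha\big(k\,2^{-j}\mathrm e^{-\lambda t}|\xi(0,0)|_{\mathcal A}\big)+\alpha(\rho) \tag{5}$$
*on its domain, where*
$$\alpha(s):=s+\sqrt s,\qquad k:=3M^2(1+2Mc),\qquad \rho:=\frac{M^2}{\lambda}(2c\delta_1+3L\delta_2)+2M\delta_3 .$$

A scalar example suggests the form of the Lyapunov function.

**Example 1.** Take $n=1$, $l=2$, $A_1=A_2=-1$, $y_1^*=0$, $y_2^*=1$, $\mathcal U=\Pi(0)=\{0\}$ and $\delta=0$. In the $(y,\tau)$-plane of mode 1, the set $\mathcal A$ is the corner $(\{0\}\times[0,1])\cup([0,1]\times\{0\})$. The solution from $(y,\tau)=(1,r)$, with $0<r<1$, is $(\mathrm e^{-t},r)$. Its distance to $\mathcal A$ is $\min\{\mathrm e^{-t},r\}$, which stays constant until time $\ln(1/r)$. Letting $r\to0$ shows that (5) cannot hold with a linear $\alpha$. The product $\tau y$, however, also vanishes on the corner, and it decays exponentially from the start. □

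To define the function in general, collect the connecting orbits of mode $q$ in the set
$$\Gamma_q:=\overline{\{\Theta^q_t(y_p^*):p\in\mathcal Q,\ t\ge0\}} .$$
This set is forward invariant under $\Theta^q$, and it contains the equilibria of *all* modes (take $t=0$). By (2),
$$|z-y_q^*|_q\le Mc\qquad\text{for all }z\in\Gamma_q, \tag{6}$$
so $\Gamma_q$ is compact. The index $p=q$ contributes only the point $y_q^*$ to $\Gamma_q$. Sorting (4) by its mode coordinate therefore gives
$$\mathcal A=\{\xi\in C:\ y=y_q^*\}\ \cup\ \{\xi\in C:\ y\in\Gamma_q,\ \tau=0\}. \tag{7}$$

For $\xi\in C$, define
$$d(\xi):=\min_{z\in\Gamma_q}|y-z|_q,\qquad h(\xi):=|y-y_q^*|_q,\qquad V:=d+2M\tau h .$$
From $y_q^*\in\Gamma_q$ and (6), we have
$$d\le h\le d+Mc. \tag{8}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\delta_1\le\lambda/(2M)$. With $\alpha,k,\rho$ as in Theorem 1:*

*(a) $\dot V\le-\lambda(V-\rho)$ almost everywhere during the flows of $\mathcal H_\delta$;*

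*(b) $V(\xi^+)\le\frac12(V(\xi)+\rho)$ for all $\xi\in D$ and $\xi^+\in G_\delta(\xi)$;*

*(c) $|\xi|_{\mathcal A}\le\alpha(V(\xi))$ and $V(\xi)\le k|\xi|_{\mathcal A}$ for all $\xi\in C$.*

**Proof:** (a) During flows, $q$ is constant and $\dot y=A_qy+b_q+w$ with $|w|\le L\delta_2$. Apply Lemma 2 to $S=\Gamma_q$ and to $S=\{y_q^*\}$. Then $V$ is locally absolutely continuous along the flow, and
$$
\begin{aligned}
\dot V&\le-2\lambda V+(1+2M\tau)ML\delta_2+2M\dot\tau h\\
&\le-2\lambda V+3M^2L\delta_2+2M\delta_1(V+Mc)\ \le\ -\lambda(V-\rho).
\end{aligned}
$$
The second inequality uses (8), and the third uses $2M\delta_1\le\lambda$.

(b) Before the jump $\tau=1$, so $V(\xi)\ge2Mh(\xi)$. After the jump $\tau^+=0$, so $V(\xi^+)=d(\xi^+)$. The old equilibrium $y_q^*$ belongs to the new set $\Gamma_{q^+}$, and hence
$$V(\xi^+)\le|y^+-y_q^*|_{q^+}\le Mh(\xi)+M\delta_3\le\tfrac12(V(\xi)+\rho).$$

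(c) By (7), we can move $\xi$ into $\mathcal A$ either by moving $y$ to $y_q^*$, or by moving $y$ into $\Gamma_q$ and $\tau$ to zero. Therefore
$$|\xi|_{\mathcal A}\le\min\{h,d+\tau\}\le d+\min\{h,\tau\}\le d+\sqrt{\tau h}\le\alpha(V).$$

For the other bound, let $(y',q',\tilde u',\tau')\in\mathcal A$ be nearest to $\xi$, at distance $r$. By (7), $y'\in\Gamma_{q'}$ and $\tau'(y'-y_{q'}^*)=0$. If $q'=q$, then $d\le Mr$, and (6) gives
$$\tau h\le|y-y'|_q+(\tau-\tau')|y'-y_q^*|_q\le M(1+c)r .$$
If $q'\ne q$, then $r\ge1$, and (6) gives
$$d\le h\le M\big(|y-y'|+|y'-y_{q'}^*|+|y_{q'}^*-y_q^*|\big)\le M(r+Mc+c).$$
In both cases $d$ and $\tau h$ are at most $M(1+2Mc)r$, so $V\le kr$. ∎

**Proof of Theorem 1:** The set $\mathcal A$ is compact by (7), since $\mathcal U$ and the finitely many sets $\Gamma_q$ are compact. If $\delta_1\le\lambda/(2M)$, Proposition 1 and Lemma 1 show that every solution satisfies
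$$V(\xi(t,j))\le k\,2^{-j}\mathrm e^{-\lambda t}|\xi(0,0)|_{\mathcal A}+\rho . \tag{9}$$
Since $|\xi|_{\mathcal A}\le\alpha(V(\xi))$, and $\alpha$ is increasing and subadditive, (5) follows.

Now let $\gamma:=\min\{\lambda,\ln2\}$ and $\beta(r,s):=\alpha(k\mathrm e^{-\gamma s}r)$. This function is of class $\mathcal{KL}$ and does not depend on $\delta$. Given $\nu>0$, choose $\delta^*\in(0,\lambda/(2M)]$ such that $\alpha(\rho)\le\nu$ whenever $\delta<\delta^*$. Then (5) implies the bound in Definition 1, for every $\mu$. ∎

The remainder of this subsection records some further consequences.

**Remark 1.** The projection of $\mathcal A$ onto the $y$-coordinate is $\mathcal Y=\bigcup_q\Gamma_q$, and $|y|_{\mathcal Y}\le d\le V$. So for $\delta_1\le\lambda/(2M)$, (9) shows that $y$ converges exponentially to the $\rho$-neighborhood of $\mathcal Y$, where $\rho$ is linear in $(\delta_1,\delta_2,\delta_3)$. No smallness of $\delta_3$ is required. This matters for a given grid, where $\delta_3$ is fixed by the data and cannot be reduced by switching more slowly. □

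Let $\mathcal H_0=(C,F_0,D,G_0)$ denote (3) with $\delta=0$, where $0\cdot\Pi(\tilde u)$ is read as $\{0\}$. The identity on which the original proof rests now follows from the theorem.

**Corollary 1.** *Under Assumptions 1 and 2, the system $\mathcal H_0$ satisfies $\Omega(K)=\mathcal A$ for every compact set $K\supset\mathcal A$.*

**Proof:** Here $\rho=0$, so (5) gives $\Omega(K)\subset\mathcal A$. Conversely, the points of $\mathcal A$ with $y=y_q^*$ are rest points of the flow, so they lie in $\Omega(K)$. Any other point of $\mathcal A$ has the form $(\Theta^q_s(y_p^*),q,\tilde u,0)$ with $p\ne q$. For every $T\ge0$, it is reached at hybrid time $(T+s,1)$ by the solution that rests at $(y_p^*,p,\tilde u,1)$ until time $T$ and then switches to mode $q$. ∎

**Remark 2.** Abdelgalil et al. (2025) phrase the definition of SGPAS for inflated systems, and their proof passes through the $\epsilon$-inflation of $\mathcal H_0$. That system has flow set $C+\epsilon\mathbb B$, jump set $D+\epsilon\mathbb B$, and flow and jump maps
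$$\overline{\operatorname{co}}\,F_0((\xi+\epsilon\mathbb B)\cap C)+\epsilon\mathbb B,\qquad G_0((\xi+\epsilon\mathbb B)\cap D)+\epsilon\mathbb B .$$
The same function $V$ covers it. Let $\epsilon\le\min\{\lambda/(2M),1/(7M)\}$, and evaluate $d,h,V$ at a point $\bar\xi\in C$ nearest to $\xi$. This rounds $q$ and clips $\tau$ to $[0,1]$; the $\tilde u$-coordinate does not enter $V$.

During flows, the rounded mode is constant, the clipped timer has speed at most $\epsilon$, and $|w|\le(1+\max_q|A_q|)\epsilon$. The computation in (a) gives $\dot V\le-\lambda V+O(\epsilon)$. At a jump, the clipped timer passes from at least $1-\epsilon$ to at most $\epsilon$, and $|y^+-y|\le2\epsilon$. Thus $V\ge2M(1-\epsilon)h$ and $d^+\le M(h+2\epsilon)$, and (8) gives
$$V^+\le(1+2M\epsilon)d^++2M^2c\epsilon\le\tfrac34V+O(\epsilon).$$
The implied constants do not depend on the solution. Repeat the proof of Lemma 1 with $(4/3)^j$ in place of $2^j$, and use (c) together with $|\xi-\bar\xi|\le\epsilon$. This yields (5) with $(3/4)^j$ in place of $2^{-j}$ and with $\rho=O(\epsilon)$. Hence $\mathcal A$ is also SGPAS for the inflated system. □

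### 3.2. Arbitrarily Varying Loads

For loads with no rate bound, Abdelgalil et al. (2025) use the coordinate $y=x-y_q^*$ and an average dwell-time timer with chatter bound $N_0\ge1$. The state is now $\xi=(y,q,\tau)\in\mathbb R^n\times\mathcal Q\times[0,N_0]$, and the dynamics are
$$
\begin{aligned}
&\dot y=A_qy+B_q\tilde u,&&\dot q=0,&&\dot\tau\in[0,\eta],&&\text{for }\tau\in[0,N_0],\\
&y^+=y+y_q^*-y_{q^+}^*,&&q^+\in\mathcal Q\setminus\{q\},&&\tau^+=\tau-1,&&\text{for }\tau\in[1,N_0].
\end{aligned}\tag{10}
$$
The next statement is their Theorem 2, with an explicit threshold. Its proof keeps their exponential timer weight. The only change is to use norms instead of quadratic forms, which removes the block-matrix inequalities.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal A_0:=\{0\}\times\mathcal Q\times[0,N_0]$, and let $0\le\eta\le\eta^*:=\lambda/\ln(2M)$. There are constants $\kappa_1,\kappa_2,\kappa_3>0$ with the following property. For each bounded continuous $\tilde u:[0,\infty)\to\mathbb R^m$, the maximal solutions of (10) are complete and satisfy, on their domains,*
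$$|\xi(t,j)|_{\mathcal A_0}\le\kappa_1\mathrm e^{-\kappa_2(t+j)}|\xi(0,0)|_{\mathcal A_0}+\kappa_3(|\tilde u|_\infty+c).$$

**Proof:** Set $W:=(2M)^\tau|y|_q$, $R:=(2M)^{N_0}$ and $\bar B:=\max_q|B_q|$. Then $|\xi|_{\mathcal A_0}=|y|\le W\le MR|y|$. During flows, Lemma 2 applied to $y+y_q^*$ and $S=\{y_q^*\}$ gives
$$\dot W\le(\eta\ln(2M)-2\lambda)W+MR\bar B|\tilde u|_\infty\le-\lambda W+MR\bar B|\tilde u|_\infty .$$
At jumps,
$$W^+\le(2M)^{\tau-1}M(|y|+c)\le\tfrac12(W+Rc).$$
Apply Lemma 1 with $\rho=R(M\bar B|\tilde u|_\infty/\lambda+c)$. The bound follows with $\kappa_1=MR$, $\kappa_2=\min\{\lambda,\ln2\}$ and $\kappa_3=R\max\{1,M\bar B/\lambda\}$.

A solution that is not complete has a last interval of flow, which is bounded and possibly a single point. On it, $y$ solves a linear equation with continuous input, and $\tau$ is Lipschitz. The solution therefore has a limit in the flow set at the right endpoint. From there it can be continued by flowing with $\dot\tau=0$, so it is not maximal. ∎

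## 4. Conclusion

For finitely many Hurwitz affine modes under slow switching, practical stability of $\mathcal A$ follows from two facts. Each mode contracts both the distance to its equilibrium and the distance to its connecting orbits. At a switch, the old equilibrium lies on the connecting orbits of the new mode. Weighting the distance to the equilibrium by the timer turns these facts into a Lyapunov function, and gives a global bound for dwell times of at least $2M/\lambda$. We have not optimized this threshold, the constants, or the order $\sqrt\delta$ of the residual in (5).

## Appendix

We recall the solution concept of Goebel et al. (2012). A *hybrid time domain* is a finite or infinite union of sets $[t_j,t_{j+1}]\times\{j\}$, $j=0,1,\dots$, with $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right or unbounded. A *hybrid arc* is a function on such a domain that is locally absolutely continuous in $t$ for each $j$.

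A hybrid arc $\xi$ with $\xi(0,0)\in\overline C\cup D$ is a *solution* of $(C,F,D,G)$ if two conditions hold.

1. In the interior of each interval of flow, $\xi\in C$, and $\dot\xi\in F(\xi)$ almost everywhere.
2. Whenever $(t,j)$ and $(t,j+1)$ both lie in the domain, $\xi(t,j)\in D$ and $\xi(t,j+1)\in G(\xi(t,j))$.

For (10), the flow map is evaluated at the current input $\tilde u(t)$. A solution is *maximal* if it has no proper extension, and *complete* if its domain is unbounded.
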